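\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\cov}{\mathop{\mathrm{cov}}\nolimits}
\newcommand{\tr}{\mathop{\mathrm{tr}}\nolimits}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\pf}{\noindent{\sc Proof}. }
\newcommand{\done}{\hfill$\blacksquare$\par\vspace{2ex}}

\newtheorem{thm}{\sc THEOREM}
\newtheorem{lem}{\sc LEMMA}

\begin{document}
\begin{center}
{\Large\bf Partial Monotonicity of Uncertainty\\[1mm]
for Normal Vectors and Non-obtuse Polyhedra}
\vspace{0.1in}

\vspace{0.1in}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\centerline{{\sc Summary}}

A normal variable known to lie in an interval becomes less uncertain
as the interval narrows. We determine which convex sets can replace
intervals for a nondegenerate normal vector. Suppose the information
consists of upper bounds on finitely many linear functions, no two of
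them positively proportional. Tightening the bounds never increases the
conditional covariance matrix if and only if these functions are
pairwise nonpositively correlated. Geometrically, the standardized
polyhedra have no obtuse dihedral angle. The same condition is necessary
and sufficient for the monotonicity of Shannon information, and for the
more informed conditional law to be the image of the less informed one
under a contraction in Mahalanobis distance. For the covariance matrix
there are no other examples: if it is monotonic on a class of convex
bodies closed under translations and dilations, then the class consists
of polyhedra from one such system. We also prove monotonicity results for
independent log-concave variables with convex score functions, given
their sum or an upper bound on it.

\vspace{2ex}

\noindent
{\small Keywords and phrases: Conditional covariance, Contraction,
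Dispersion order, Log-concavity, Mills ratio, Non-obtuse polyhedron,
Shannon information, Truncated normal distribution.}

\section{Introduction}

Conditioning reduces variance and entropy on average, but a particular
piece of information may increase either of them. Following Chen (2013),
we call a measure of the uncertainty of $X$ given $X\in A$
{\it partially monotonic} on a class of sets if its value at $A$ is at most its
value at $B$ whenever $A\subset B$ belong to the class. For covariance
matrices we use the Loewner order: $M\preceq N$ means that $N-M$ is
positive semidefinite. Partial monotonicity then says that additional
information does not increase the variance of any linear function of $X$.

On the line, much is known. For a log-concave density, Mailhot (1987)
shows that the conditional laws on nested intervals are ordered in
dispersion. Equivalently, an increasing $1$-Lipschitz map carries the law
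on the larger interval to the law on the smaller one. Burdett (1996) and
Chen (2013) give necessary and sufficient conditions for the monotonicity
of the variance on half-lines and on intervals. Chen (2013) also treats
the difference of two independent copies of $X$, and Shangari and Chen
(2012) study the entropy of $X$ itself. Chen (2013) closes with the
conjecture that similar results hold in several dimensions.

The conjecture cannot hold for all log-concave laws and all convex sets.
For uniform laws, even the determinant of the covariance matrix is not
monotonic under inclusion in dimension three or more (Rademacher, 2012).
Fradelizi, Gavalakis, and Rapaport (2026) show that a single half-space
can increase the entropy of a log-concave vector. For a normal vector $X$
and a convex set $A$, there are classical positive results. We have
$\cov(X|X\in A)\preceq\cov(X)$ (Brascamp and Lieb, 1976; Kanter and
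Proppe, 1977), and the conditional law is a $1$-Lipschitz image of the law
of $X$ (Caffarelli, 2000). These results, however, compare $A$ only with the
whole space. They cannot be iterated, because a truncated normal law is no
longer normal. The extensions of Caffarelli's theorem by Kim and Milman
(2012) and Ruan (2027) require, respectively, symmetry and a source
density that is positive everywhere. Two truncations are compared by the
(B) theorem of Cordero-Erausquin, Fradelizi, and Maurey (2004). It implies
that the total variance of a standard normal vector increases along the
dilates of a convex set symmetric about the origin.

This paper gives a multidimensional theory for nondegenerate normal
vectors, with arbitrary mean and without symmetry. Consider the events
\[
\{a_1\cdot X\le b_1,\ \ldots,\ a_k\cdot X\le b_k\},
\]
where the vectors $a_j$ are fixed and the bounds $b_j$ vary. We prove that
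the covariance matrix is partially monotonic on these events when the
variables $a_j\cdot X$ are pairwise nonpositively correlated. Intervals are
the case of the two variables $X$ and $-X$. Other cases are orthants under
nonpositive correlations, and order restrictions or budget constraints on
independent normal variables. We then prove that there are no further
examples. If the covariance matrix is partially monotonic on the translates
and dilates of a closed convex set with interior points, then that set is a
polyhedron of this kind. These results are in Section 2, together with a
non-normal application: a covariance version of the monotonicity theorem
of Efron (1965), for log-concave densities with convex score functions.

In Section 3, under the same correlation condition, we construct a
contraction in Mahalanobis distance from the conditional law on the larger
polyhedron to that on the smaller one. This is a multidimensional form of
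the dispersion order, and a Caffarelli-type theorem in which both laws are
truncated. It implies the partial monotonicity of Shannon information and
of the Mahalanobis distance between two independent copies. Conversely, one positive
correlation between non-proportional constraints destroys all of these
properties. Section 4 lists what remains open.

\section{Partial monotonicity of the conditional covariance matrix}

Let $a=(a_1,\ldots,a_k)$ be a system of nonzero vectors in $\R^n$. For
$b\in(-\infty,\infty]^k$ put
\[
A(b)=\{x\in\R^n: a_j\cdot x\le b_j \mbox{ for } j=1,\ldots,k\},
\]
and let $\cP(a)$ be the class of those $A(b)$ that have nonempty interior.
Inequalities between vectors are coordinatewise. If $A(b)\subset A(b')$,
then $A(b)=A(\min(b,b'))$, so nested members of $\cP(a)$ can always be
written with $b\le b'$. We call the system {\it non-obtuse} if
\begin{equation}
\label{nonobtuse}
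a_i\cdot a_j\le 0\quad\mbox{for all } i\ne j.
\end{equation}
The name refers to the dihedral angles of $A(b)$, which are the supplements
of the angles between the outer normals.

It is convenient to allow soft constraints. A {\it penalty} is a function
$\psi:\R\to(-\infty,\infty]$ such that, for some $r\in(-\infty,\infty]$,
$\psi$ has a convex nondecreasing derivative on $(-\infty,r)$ and equals
$\infty$ on $[r,\infty)$. A penalty is {\it smooth} if $r=\infty$ and its
derivatives of all orders $\ge2$ exist and are bounded. Given penalties
$\psi_1,\ldots,\psi_k$, a constant $\kappa\ge0$, and $b\in\R^k$, define
\[
V_b(x)=\frac{\kappa}{2}|x|^2+\sum_{j=1}^k\psi_j(a_j\cdot x-b_j),
\qquad Z(b)=\int e^{-V_b(x)}dx.
\]
When $0<Z(b)<\infty$, let $\mu_b$ be the law with density $e^{-V_b}/Z(b)$.
It is log-concave and so has moments of all orders. The set
\[
\Omega=\{b:Z(b)>0\}=\{b:\mbox{for some }x,\ a_j\cdot x-b_j<r_j\mbox{ for all }j\}
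\]
is open and convex, and contains $b+c$ whenever $b\in\Omega$ and $c\ge0$.
Throughout, $G$ is a standard normal vector. If $\kappa=1$ and every
$\psi_j$ is $0$ on $(-\infty,0)$ and $\infty$ elsewhere, then $\mu_b$ is the
law of $G$ given $G\in A(b)$. We call this the case of {\it hard constraints}.

We begin with $\kappa>0$ and smooth penalties. Let $W_t$ be a Brownian
motion in $\R^n$ and let $\xi_t$ solve the Langevin equation
\begin{equation}
\label{langevin}
\xi_t=x-\int_0^t\nabla V_b(\xi_\tau)d\tau+\sqrt2\,W_t.
\end{equation}
For each path of $W$ this is an ordinary differential equation for
$\xi_t-\sqrt2W_t$, so $\xi_t$ is a smooth function of $(x,b)$. As is well
known, $\mu_b$ is invariant for this diffusion. Since
$\nabla^2V_b\succeq\kappa I$, two solutions with the same $W$ and starting
points $x,y$ are within $e^{-\kappa t}|x-y|$ of each other at time $t$.
Hence, for a function $g$ with Lipschitz constant $C$,
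\begin{equation}
\label{ergodic}
\left|Eg(\xi_t)-\int g\,d\mu_b\right|\le Ce^{-\kappa t}\int|x-y|\,d\mu_b(y).
\end{equation}

Put $z_j(t)=a_j\cdot\xi_t-b_j$, and record the discounted push exerted by
the $j$th constraint:
\[
\ell_j(t)=\int_0^te^{-\kappa(t-\tau)}\psi_j'(z_j(\tau))d\tau.
\]
Variation of constants in (\ref{langevin}) gives
$\xi_t=Y_t-\sum_j\ell_j(t)a_j$, where
$Y_t=e^{-\kappa t}x+\sqrt2\int_0^te^{-\kappa(t-\tau)}dW_\tau$.
With a dot for the derivative in $t$, we therefore have $\ell(0)=0$ and
\begin{equation}
\label{push}
\dot\ell_i=-\kappa\ell_i+\psi_i'(z_i),\qquad
z_i=a_i\cdot Y_t-b_i-\sum_j(a_i\cdot a_j)\ell_j.
\end{equation}
All our positive results come from the following property of this system.

\begin{lem}
\label{convex}
Assume (\ref{nonobtuse}), $\kappa>0$, and smooth penalties. For every $t$,
$i$, and path of $W$, the quantity $\ell_i(t)$ is jointly convex in $(x,b)$
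and nonincreasing in each coordinate of $b$.
\end{lem}

\pf
Let $M(t)$ be the $k\times k$ matrix with entries
\[
M_{ij}(t)=-\kappa\delta_{ij}-\psi_i''(z_i(t))\,a_i\cdot a_j.
\]
It is bounded, and by (\ref{nonobtuse}) its off-diagonal entries are
nonnegative. If $\dot q=Mq+w$ with $q(0)=0$ and $w(t)\ge0$, then $q(t)\ge0$.
Indeed, for large $C$ the vector $e^{Ct}q$ solves a linear equation whose
matrix $M+CI$ and forcing term have nonnegative entries, so all its Picard
iterates are nonnegative.

Let $\partial$ denote differentiation in a fixed direction in the space of
$(x,b)$. Since $a_i\cdot Y_t-b_i$ is affine in $(x,b)$, differentiating
(\ref{push}) twice shows that $q=\partial^2\ell$ satisfies
\[
\dot q_i=(Mq)_i+\psi_i'''(z_i)(\partial z_i)^2,\qquad q(0)=0.
\]
As $\psi_i'''\ge0$, we get $q\ge0$, which is the convexity. Similarly,
$q=-\partial\ell/\partial b_j$ satisfies
$\dot q_i=(Mq)_i+\delta_{ij}\psi_i''(z_i)$ and $q(0)=0$, so it is nonnegative.
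\done

The principle used here, that convex cooperative differential equations
have solutions convex in their data, is known; see Keller-Ressel,
Mayerhofer, and Smirnov (2010). The system (\ref{push}) is a smoothed and
discounted form of the reflection map of Harrison and Reiman (1981), whose
monotonicity and convexity are familiar in queueing theory (Chen and
Mandelbaum, 1991). Our use of it is to compare the stationary laws. The next
lemma will remove the smoothness assumption.

\begin{lem}
\label{approx}
For every penalty $\psi$ there are smooth penalties $\psi^N$ and a constant
$C$ such that $\psi^N(t)\to\psi(t)$ for $t\ne r$, and
$\psi^N(t)\ge-C(1+|t|)$ for all $t$ and $N$.
\end{lem}

\pf
Choose $t_0<r_1<r_2<\cdots$ with $r_N\to r$. Let $h_N$ agree with $\psi'$ on
$(-\infty,r_N]$ and continue linearly with a slope $K_N\ge N$ that is at
least the left derivative of $\psi'$ at $r_N$. Then $h_N$ is convex,
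nondecreasing, and Lipschitz. Convolve it with a smooth probability density of small
compact support to obtain $\tilde h_N$ with $|\tilde h_N-h_N|\le1/N$. The
function $\psi^N(t)=\psi(t_0)+\int_{t_0}^t\tilde h_N$ is a smooth penalty
and converges to $\psi(t)$ for $t<r$. When $r$ is finite,
$h_N(t)\ge\psi'(t_0)+N(t-r)_+$ for $t\ge t_0$, so $\psi^N(t)\to\infty$ for
$t>r$. The tangent line of $\psi^N$ at $t_0$ gives the lower bound.
\done

We will use two limits, both justified by dominated convergence. First, if
$\kappa>0$ and the penalties are approximated as in Lemma \ref{approx}, then
$Z(b)$ converges, and for $b\in\Omega$ the laws $\mu_b$ converge in total
variation and in all moments. Second, if $0<Z(b)<\infty$ at $\kappa=0$,
the same convergence holds as $\kappa\downarrow0$.

Now assume (\ref{nonobtuse}). For smooth penalties and $\kappa>0$,
(\ref{ergodic}) gives
\[
\frac{\partial\log Z(b)}{\partial b_i}
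=\int\psi_i'(a_i\cdot y-b_i)\,d\mu_b(y)
=\lim_{t\to\infty}\kappa E\ell_i(t).
\]
By Lemma \ref{convex}, this is a convex nonincreasing function of $b$. For
any $c\ge0$, the same is then true of
\begin{equation}
\label{Dc}
D_c(b)=\log Z(b+c)-\log Z(b),
\end{equation}
because $D_c(b)=\int_0^1c\cdot\nabla\log Z(b+sc)\,ds$. Both properties survive pointwise
limits, so they hold on $\Omega$ for arbitrary penalties.

For $\theta\in\R^n$ write $a\theta=(a_1\cdot\theta,\ldots,a_k\cdot\theta)$.
Completing the square, we find
\[
\int e^{\kappa\theta\cdot x-V_b(x)}dx=e^{\kappa|\theta|^2/2}Z(b-a\theta).
\]
The logarithm of the left side has Hessian $\kappa^2\cov(\mu_b)$ at
$\theta=0$. Therefore
\[
\kappa^2\{\cov(\mu_{b+c})-\cov(\mu_b)\}
=\nabla_\theta^2\,D_c(b-a\theta)\big|_{\theta=0}\succeq0.
\]
The covariance inequality extends to $\kappa=0$ by the second limit above.
We have proved the following theorem.

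\begin{thm}
\label{soft}
Let the system $a$ be non-obtuse and let $\psi_1,\ldots,\psi_k$ be penalties.
\begin{enumerate}
\item[(i)] If $\kappa>0$ and $c\ge0$, the function $D_c$ in (\ref{Dc}) is
convex and coordinatewise nonincreasing on $\Omega$.
\item[(ii)] If $\kappa\ge0$, $b\le b'$, and $Z(b)$ and $Z(b')$ are positive
and finite, then $\cov(\mu_b)\preceq\cov(\mu_{b'})$.
\end{enumerate}
\end{thm}

Let $X=m+\Sigma^{1/2}G$ be normal, with $\Sigma$ positive definite. A bound
on $a_j\cdot X$ is a bound on $(\Sigma^{1/2}a_j)\cdot G$, so
(\ref{nonobtuse}) becomes
\begin{equation}
\label{negcor}
\cov(a_i\cdot X,\,a_j\cdot X)\le0\quad\mbox{for all } i\ne j.
\end{equation}
Apply Theorem \ref{soft} with hard constraints. Infinite bounds are handled
by replacing $b_j$ and $b_j'$ with $\min(b_j,N)$ and $\min(b_j',N)$ and
letting $N\to\infty$. This gives our first result on normal vectors.

\begin{thm}
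\label{normal}
Let $X$ be a nondegenerate normal vector with any mean. If (\ref{negcor})
holds, then
\[
\cov(X|X\in A)\preceq\cov(X|X\in B)
\]
for all $A\subset B$ in $\cP(a)$.
\end{thm}

For example, suppose the correlations of $X$ are nonpositive. Then
$\cov(X|X\le b)$ increases with $b$ in the Loewner order. Moreover, letting
$c\to0$ along a coordinate axis in Theorem \ref{soft}(i), we see that each
function
\[
b\mapsto\frac{\partial}{\partial b_i}\log P(X\le b)
\]
is jointly convex on $\R^n$. For $n=1$ this is the convexity of the inverse
Mills ratio, proved by Sampford (1953).

Suppose instead that the coordinates of $X$ are independent normal
variables, with any means and positive variances. Then (\ref{negcor}) holds for the
budget sets
\[
\{x_1\ge c_1,\ \ldots,\ x_n\ge c_n,\ x_1+\cdots+x_n\le s\}
\]
and for the order restrictions
\[
\{x_1\ge c_0,\ x_2-x_1\ge c_1,\ \ldots,\ x_n-x_{n-1}\ge c_{n-1},\ x_n\le c_n\}.
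\]
In particular, if the inequalities in $X_1\le\cdots\le X_n$ between
neighbors are revealed one at a time, in any order, no step increases the
variance of any linear combination.

Theorem \ref{soft}(i) fixes the sign of certain third derivatives of
$\log Z$. In this it resembles the Griffiths--Hurst--Sherman inequality,
which Ellis, Monroe, and Newman (1976) prove for ferromagnets with even
potentials having convex derivative on the positive axis. That inequality is
entrywise and needs external fields of one sign. The present one is a matrix
inequality and holds for every mean.

\subsection{Convex sets of other shapes}

We now show that non-obtuse polyhedra are forced on us. Call a class $\cC$
of closed convex sets with nonempty interior {\it invariant} if it is closed
under translations and positive dilations. The closed intervals of positive length form such a
class, as do the balls, the rectangles, and each $\cP(a)$.

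\begin{lem}
\label{touch}
Suppose $\cov(G|G\in A)$ is partially monotonic on an invariant class $\cC$.
Let $A\subset B$ belong to $\cC$. Let $\omega$ be an outer unit normal of $B$
at a point $q\in A\cap\partial B$, and let $\nu$ be an outer unit normal of
$A$ at a point $p\in\partial A$ interior to $B$. Then $\nu\cdot\omega\le0$.
\end{lem}

\pf
For $K\in\cC$, the Hessian of $x\mapsto\log P(G\in K-x)$ is
$\cov(G|G\in K-x)-I$. By invariance and partial monotonicity, the function
\[
F_\lambda(x)=\frac{2}{\lambda^2}
\log\frac{P\{G\in\lambda(B-x)\}}{P\{G\in\lambda(A-x)\}}
\]
is therefore convex for every $\lambda>0$. Let $d_K(x)$ be the distance from
$x$ to $K$. Since $K$ is the closure of its interior, Laplace's method gives
\[
\frac{2}{\lambda^2}\log\int_Ke^{-\lambda^2|y-x|^2/2}dy\to-d_K^2(x)
\quad\mbox{as }\lambda\to\infty.
\]
Hence $F=d_A^2-d_B^2=\lim F_\lambda$ is convex. It is also differentiable,
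because $\nabla d_K^2(x)=2\{x-\pi_K(x)\}$, where $\pi_K(x)$ is the point of
$K$ nearest to $x$.

For $t\ge0$, the point nearest to $q+t\omega$ is $q$ in both $A$ and $B$.
Thus, for every $x$,
\[
0=F(q+t\omega)\ge F(x)+\nabla F(x)\cdot(q+t\omega-x).
\]
Letting $t\to\infty$ gives $\nabla F(x)\cdot\omega\le0$. Take
$x=p+\delta\nu$, with $\delta>0$ so small that $x\in B$. Then
$\nabla F(x)=2\delta\nu$, and the result follows.
\done

\begin{thm}
\label{class}
Let $X$ be a nondegenerate normal vector and $\cC$ an invariant class.
\begin{enumerate}
\item[(i)] If $\cov(X|X\in A)$ is partially monotonic on $\cC$, then each
member of $\cC$ lies in $\cP(a)$ for some system $a$ satisfying (\ref{negcor}).
\item[(ii)] Suppose the members of $\cC$ are bounded. Then $\cov(X|X\in A)$
is partially monotonic on $\cC$ if and only if $\cC\subset\cP(a)$ for a single
system $a$ satisfying (\ref{negcor}).
\end{enumerate}
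\end{thm}

\pf
Invertible affine maps take invariant classes to invariant classes, so we may
assume $X=G$. Note that a set of unit vectors with pairwise nonpositive inner
products is finite, since its points are at least $\sqrt2$ apart.

(i) Let $K\in\cC$; the case $K=\R^n$ is trivial. A boundary point is
{\it regular} if it has only one outer unit normal. Let $p,q$ be regular
boundary points with different normals $\nu,\omega$. Their midpoint is
interior to $K$. Otherwise a supporting hyperplane at the midpoint would
contain both $p$ and $q$, forcing $\nu=\omega$. The set $A=(K+q)/2$ belongs
to $\cC$, is contained in $K$, contains $q$, and has outer normal $\nu$ at
$(p+q)/2$. Lemma \ref{touch} with $B=K$ gives $\nu\cdot\omega\le0$. The
normals at regular points thus form a finite non-obtuse system. A closed
convex set with nonempty interior is the intersection of its supporting
half-spaces at regular points (Rockafellar, 1970, Theorem 18.8). This proves (i).

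(ii) Sufficiency is Theorem \ref{normal}. For necessity, let $K,B\in\cC$;
by (i) both are polytopes. Let $\nu$ and $\omega$ be different outer unit
normals of facets of $K$ and $B$, respectively. Choose $q$ in the relative
interior of the facet of $B$, and choose $y\in K$ maximizing $\omega\cdot y$.
Near $q$, the set $B$ coincides with the half-space
$\{x:\omega\cdot(x-q)\le0\}$. Hence, for small $\epsilon>0$, the set
$A=q+\epsilon(K-y)$ is contained in $B$, and its points with
$\omega\cdot(x-q)<0$ are interior to $B$. The facet of $A$ with normal $\nu$
contains such a point, since $\nu\ne\omega$. Lemma \ref{touch} gives
$\nu\cdot\omega\le0$. Consequently the facet normals of all members of $\cC$
together form one finite non-obtuse system $a$, and $\cC\subset\cP(a)$.
\done

Bounded non-obtuse polyhedra are orthogonal products of non-obtuse simplices
(Coxeter, 1934). After standardization, these are thus the only convex bodies
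that can take the place of intervals for the covariance matrix. In
particular, its partial monotonicity fails on the class of all balls when
$n\ge2$, and holds on the class of all coordinate rectangles only when
$\Sigma$ is diagonal.

\subsection{Independent variables given their sum}

The case $\kappa=0$ of Theorem \ref{soft} involves no normal distribution.
Let $X=(X_1,\ldots,X_n)$, $n\ge2$, have independent coordinates and sum $S$.
Suppose the density $f_i$ of $X_i$ is positive and differentiable on
$(\rho_i,\infty)$ and zero elsewhere, where $-\infty\le\rho_i<\infty$.
Assume that
\begin{equation}
\label{score}
\mbox{the score function } f_i'/f_i \mbox{ is convex and nonincreasing on }
(\rho_i,\infty).
\end{equation}
This covers the Gamma distributions with shape at least $1$, the Weibull
distributions with shape in $[1,2]$, the Gumbel density $\exp(-x-e^{-x})$,
the normal distributions, and their truncations from below. The law of $X$
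given $S=s$ is understood to have density proportional to $\prod_if_i(x_i)$
on the hyperplane $\sum_ix_i=s$.

\begin{thm}
\label{sum}
If the independent variables $X_1,\ldots,X_n$ satisfy (\ref{score}), then
$\cov(X|S=s)$ and $\cov(X|S\le s)$ are nondecreasing in the Loewner order
for $s>\sum_i\rho_i$.
\end{thm}

\pf
Let $e_i$ be the coordinate vectors and $e=\sum_ie_i$. We work in the
Euclidean space $H=\{x:e\cdot x=0\}$, with
\[
\kappa=0,\quad a_i=e/n-e_i,\quad b_i=s/n,\quad \psi_i(t)=-\log f_i(-t).
\]
By (\ref{score}) each $\psi_i$ is a penalty, and $a_i\cdot a_j=-1/n$ for
$i\ne j$. For $x\in H$ we have $e^{-V_b(x)}=\prod_if_i(x_i+s/n)$. Thus $Z(b)$
is proportional to the density of $S$ at $s$, which is positive and finite,
and $\mu_b$ is the law of $X-se/n$ given $S=s$. Theorem \ref{soft}(ii) gives
the first assertion.

For the second, add a coordinate $x_0=s-\sum_{i\ge1}x_i$, let $f_0$ be the
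indicator function of $(0,\infty)$, and repeat the construction with $n+1$
coordinates. Now $Z(b)$ is proportional to $P(S\le s)$. Up to a translation,
the law of $X$ given $S\le s$ is the image of $\mu_b$ under deletion of $x_0$.
This map is a linear bijection from $H$ to $\R^n$ that does not depend on $s$,
so it preserves the covariance inequality.
\done

Efron (1965) shows that independent log-concave variables increase
stochastically with their sum. Theorem \ref{sum} shows that under
(\ref{score}) they also become more variable in every direction.

\section{Partial monotonicity of distances and of information}

So far we have used only the convexity in $b$ from Lemma \ref{convex}.
The convexity in the starting point $x$ yields a map between the two laws. We move
$\mu_b$ to $\mu_{b+c}$ along a velocity field found from a Poisson equation,
following the method of Moser (1965). The plan of obtaining a contraction by
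reversing an expanding flow is that of Kim and Milman (2012), who use a
different flow.

Assume again (\ref{nonobtuse}), $\kappa>0$, and smooth penalties, and fix $b$
and $c\ge0$. For $0\le s\le1$, let $f_s$ be the density of $\mu_{b+sc}$. Let
$P_t^sg(x)=Eg(\xi_t)$ be the semigroup of (\ref{langevin}) with parameter
$b+sc$, and let $L_s=\Delta-\nabla V_{b+sc}\cdot\nabla$ be its generator. Put
\[
g_s(x)=\sum_ic_i\psi_i'(a_i\cdot x-b_i-sc_i),\qquad
\bar g_s=\int g_sf_s\,dx.
\]
Direct differentiation gives $\partial f_s/\partial s=(g_s-\bar g_s)f_s$.
By (\ref{ergodic}) we may define
\[
u_s(x)=\int_0^\infty\{P_t^sg_s(x)-\bar g_s\}\,dt.
\]

\begin{lem}
\label{poisson}
Under these assumptions, $u_s$ is convex and $L_su_s=\bar g_s-g_s$. Its first
and second derivatives in $x$ are bounded and continuous on $[0,1]\times\R^n$.
\end{lem}

\pf
Let $J_i=\partial\xi_t/\partial x_i$ and
$H_{ij}=\partial^2\xi_t/\partial x_i\partial x_j$. With $V=V_{b+sc}$,
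\[
\dot J_i=-\nabla^2V(\xi_t)J_i,\qquad
\dot H_{ij}=-\nabla^2V(\xi_t)H_{ij}-\nabla^3V(\xi_t)[J_i,J_j],
\]
where $|J_i(0)|=1$ and $H_{ij}(0)=0$. Since $\nabla^2V\succeq\kappa I$ and
$\nabla^3V$ is bounded,
\[
|J_i(t)|\le e^{-\kappa t},\qquad
|H_{ij}(t)|\le C\int_0^te^{-\kappa(t-\tau)}e^{-2\kappa\tau}d\tau
\le\frac C\kappa e^{-\kappa t}.
\]
The first two derivatives of $g_s$ are bounded. Hence those of $P_t^sg_s$ are
continuous in $(t,s,x)$ and are $O(e^{-\kappa t})$ uniformly in $(s,x)$. This
proves the last assertion and permits differentiation under the integral
defining $u_s$. Kolmogorov's backward equation gives
\[
\int_0^tL_sP_\tau^sg_s\,d\tau=P_t^sg_s-g_s,
\]
and letting $t\to\infty$ we obtain $L_su_s=\bar g_s-g_s$.

Finally, $\psi_i'(z_i)=\dot\ell_i+\kappa\ell_i$ by (\ref{push}). Therefore
\[
u_s(x)=\lim_{t\to\infty}\left[\sum_ic_i\,
E\left\{\ell_i(t)+\kappa\int_0^t\ell_i(\tau)d\tau\right\}-t\bar g_s\right].
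\]
By Lemma \ref{convex}, the expression in brackets is convex in $x$, and so is
its limit.
\done

\begin{thm}
\label{contraction}
Let the system $a$ be non-obtuse, let $\psi_1,\ldots,\psi_k$ be penalties,
and let $\kappa\ge0$. If $b\le b'$ and $Z(b)$, $Z(b')$ are positive and finite,
then there is a $1$-Lipschitz map $T:\R^n\to\R^n$ that carries $\mu_{b'}$ to
$\mu_b$.
\end{thm}

\pf
First let $\kappa>0$ and the penalties be smooth, and take $c=b'-b$. By
Lemma \ref{poisson}, the equation
\[
\frac{\partial}{\partial s}\Phi_s(x)=\nabla u_s(\Phi_s(x)),\qquad\Phi_0(x)=x,
\]
defines $C^1$ diffeomorphisms of $\R^n$, and
\[
\frac{\partial f_s}{\partial s}+\mathrm{div}(f_s\nabla u_s)
=(g_s-\bar g_s+L_su_s)f_s=0.
\]
By Liouville's formula, $f_s(\Phi_s(x))\det D\Phi_s(x)$ is then constant in
$s$. Thus $\Phi_1$ carries $\mu_b$ to $\mu_{b'}$. Since $u_s$ is convex,
\[
\frac{\partial}{\partial s}|\Phi_s(x)-\Phi_s(y)|^2
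=2\{\Phi_s(x)-\Phi_s(y)\}\cdot\{\nabla u_s(\Phi_s(x))-\nabla u_s(\Phi_s(y))\}\ge0.
\]
Hence $T=\Phi_1^{-1}$ is $1$-Lipschitz.

It remains to pass through the two limits described after Lemma \ref{approx}.
Suppose $1$-Lipschitz maps $T_N$ carry $\nu_N'$ to $\nu_N$, and that
$\nu_N'\to\nu'$ and $\nu_N\to\nu$ in total variation. Choose $R$ so that all
these laws give mass greater than $1/2$ to the ball $|x|\le R$. Then $T_N$
maps some point of this ball into the ball, so $|T_N(0)|\le2R$. By the
Arzel\`a--Ascoli theorem, a subsequence converges pointwise to a
$1$-Lipschitz map $T$. For bounded continuous $\varphi$, we pass to the limit in
$\int\varphi\circ T_N\,d\nu_N'=\int\varphi\,d\nu_N$ and conclude that $T$
carries $\nu'$ to $\nu$.
\done

For a normal vector $X$ with covariance matrix $\Sigma$, write
$\|x\|=|\Sigma^{-1/2}x|$ for the Mahalanobis norm. Assume (\ref{negcor}) and
let $A\subset B$ belong to $\cP(a)$. Theorem \ref{contraction} with hard
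constraints gives a map $T$, $1$-Lipschitz for $\|\cdot\|$, that carries the
law of $X$ given $X\in B$ to the law of $X$ given $X\in A$. The last step of
its proof also covers infinite bounds. Let $U=X'-X''$ be the difference of two
independent copies of $X$. Applying $T$ to both copies, we get
\begin{equation}
\label{gini}
E\{\varphi(\|U\|)\,|\,X',X''\in A\}\le E\{\varphi(\|U\|)\,|\,X',X''\in B\}
\end{equation}
for every nondecreasing $\varphi\ge0$. For normal laws, this extends Theorem 4
of Chen (2013) to all dimensions. The choice $\varphi(t)=t$ gives Gini's mean
difference.

Chen derives his result from a likelihood ratio order, which also has a
counterpart here. Take $X=G$, $A=A(b)$, and $B=A(b+c)$ with finite bounds.
Substituting $x'=y/\sqrt2+u/2$ and $x''=y/\sqrt2-u/2$, we see that the
conditional density $p_A(u)$ of $U$ is proportional to
$e^{-|u|^2/4}Z(\beta(u))$, where
$\beta_j(u)=\sqrt2\,b_j-|a_j\cdot u|/\sqrt2$. Hence
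\[
\log\{p_B(u)/p_A(u)\}=D_{\sqrt2c}(\beta(u))+\mbox{constant}.
\]
Each $\beta_j$ is even and concave. By Theorem \ref{soft}(i), the log
likelihood ratio is even and convex on the set where $p_A>0$. In particular,
it is nondecreasing along every ray from the origin.

\subsection{Shannon information}

The Shannon information of a density $f$ is $h(f)=-\int f\log f$, and its
R\'enyi entropy of order $\alpha\ne1$ is
$h_\alpha(f)=(1-\alpha)^{-1}\log\int f^\alpha$. We put $h_1=h$. The next
lemma is a standard majorization argument; see Melbourne and Roberto (2023).

\begin{lem}
\label{entropy}
If a $1$-Lipschitz map $T$ of $\R^n$ carries a log-concave density $f$ to a
log-concave density $g$, then $h_\alpha(g)\le h_\alpha(f)$ for $0<\alpha<\infty$.
\end{lem}

\pf
For a compact set $K$, the volume of $T(K)$ is at most that of $K$, while
$\int_{T(K)}g\ge\int_Kf$. Thus, for $t>0$,
\[
\int(g-t)_+\ge\int_{T(K)}(g-t)\ge\int_K(f-t).
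\]
Taking the supremum over $K$ gives $\int(g-t)_+\ge\int(f-t)_+$, or equivalently
$\int\min(g,t)\le\int\min(f,t)$. Up to a positive constant factor, $y^\alpha$
equals $\int_0^\infty t^{\alpha-2}(y-t)_+dt$ when $\alpha>1$ and
$\int_0^\infty t^{\alpha-2}\min(y,t)dt$ when $\alpha<1$. This proves the claim
for $\alpha\ne1$. All positive powers of a log-concave density are integrable,
so we may let $\alpha\to1$.
\done

In the setting of Theorem \ref{contraction}, the Shannon and R\'enyi entropies
of $\mu_b$ therefore increase with $b$. By the construction in the proof of
Theorem \ref{sum}, the entropies of $X$ given $S\le s$ increase with $s$
under (\ref{score}). For normal vectors and polyhedral information, the various
measures of uncertainty all lead to the same criterion.

\begin{thm}
\label{equiv}
Let $X$ be a nondegenerate normal vector, and let $a_1,\ldots,a_k$ be nonzero
vectors, none a positive multiple of another. The following are equivalent.
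\begin{enumerate}
\item[(a)] The variables $a_1\cdot X,\ldots,a_k\cdot X$ are pairwise
nonpositively correlated.
\item[(b)] For all $A\subset B$ in $\cP(a)$, a map that is $1$-Lipschitz for
$\|\cdot\|$ carries the law of $X$ given $X\in B$ to the law of $X$ given
$X\in A$.
\item[(c)] Inequality (\ref{gini}) holds for all $A\subset B$ in $\cP(a)$ and
all nondecreasing $\varphi\ge0$.
\item[(d)] $\cov(X|X\in A)$ is partially monotonic on $\cP(a)$.
\item[(e)] $\tr\cov(X|X\in A)$ is partially monotonic on $\cP(a)$.
\item[(f)] $\det\cov(X|X\in A)$ is partially monotonic on $\cP(a)$.
\item[(g)] The Shannon information $h(X|X\in A)$ is partially monotonic on
$\cP(a)$.
\end{enumerate}
\end{thm}

\pf
We have shown that (a) implies (b), (c), and (d). Clearly (d) implies (e) and
(f), and (b) implies (g) by Lemma \ref{entropy} after standardization.

Suppose (a) fails. We standardize $X$ to $G$ and construct $A\subset B$ in
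$\cP(a)$ such that $h$, $\det\cov$, and $\tr(Q\cov)$ are strictly larger given
$G\in A$ than given $G\in B$, where $Q$ is any prescribed positive definite
matrix. This suffices. The choice $Q=\Sigma$ contradicts (e) and hence (d), and
the choice $Q=I$ contradicts (c) with $\varphi(t)=t^2$ and hence (b).

Two of the standardized vectors have positive inner product and are not
proportional. After an orthogonal change of coordinates and positive
rescaling, they are $e_2$ and $e_1+\alpha e_2$ with $\alpha>0$. Set all other
bounds to $\infty$, and for $c\ge0$ and $N\ge1$ let
\[
A_{N,c}=\{x:\ x_2\le c-N,\ \ x_1+\alpha x_2\le-\alpha N\}.
\]
Then $A_{N,0}\subset A_{N,c}$. Given $G\in A_{N,c}$, the coordinates
$G_3,\ldots,G_n$ are independent standard normal variables, independent of
$(G_1,G_2)$. The pair $(G_1,\,N(c-N-G_2))$ has density proportional to
\[
\exp\left\{-\frac{x_1^2}{2}-\Big(1-\frac cN\Big)w-\frac{w^2}{2N^2}\right\}
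\quad\mbox{on}\quad w\ge0,\ \ x_1\le-\alpha c+\frac{\alpha w}{N}.
\]
For $N\ge2c$ this is at most $\exp(-x_1^2/2-w/2)$. By dominated convergence,
the moments and entropy of the pair converge, as $N\to\infty$, to those of two
independent variables: $G_1$ given $G_1\le-\alpha c$, and a standard exponential.
Let $v(c)$ and $\eta(c)$ be the variance and entropy of the first. Then
\begin{eqnarray*}
\cov(G|G\in A_{N,c})&\to&\mathrm{diag}\{v(c),0,1,\ldots,1\},\\
N^2\det\cov(G|G\in A_{N,c})&\to&v(c),\\
h(G|G\in A_{N,c})+\log N&\to&\eta(c)+1+\tfrac12(n-2)\log(2\pi e).
\end{eqnarray*}
For $c>0$, the overshoot $-\alpha c-G_1$ given $G_1\le-\alpha c$ is stochastically
smaller than an exponential variable of rate $\alpha c$. Hence
$v(c)\le2/(\alpha c)^2$, and also $\eta(c)\le\frac12\log\{2\pi ev(c)\}$. Fix $c$
so large that $v(c)<v(0)$ and $\eta(c)<\eta(0)$. For large $N$, the sets
$A=A_{N,0}$ and $B=A_{N,c}$ have the required properties.
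\done

\section{Discussion}

For normal vectors, Theorem \ref{class} identifies all invariant classes of
convex bodies on which the covariance matrix is partially monotonic, and
Theorem \ref{equiv} settles several other measures of uncertainty on polyhedra
with prescribed normals. We have not classified arbitrary convex shapes for
those other measures. For instance, our results do not decide whether the
Shannon information of a standard normal vector is partially monotonic on balls.

Our entropy results concern $X$ itself. Chen (2013) proves on the line that the
Shannon information of the difference $U$ is partially monotonic, and we have
not obtained that statement in higher dimensions. It is also natural to ask
whether, under (\ref{negcor}), the centered conditional laws increase in the
convex order. When the larger set is the whole space, this is a theorem of
Harg\'e (2004).

\vspace{2ex}

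\noindent
{\bf \large References}
\begin{enumerate}

\item
Brascamp, H.J. and Lieb, E.H. (1976). On extensions of the Brunn--Minkowski and
Pr\'ekopa--Leindler theorems, including inequalities for log concave functions,
and with an application to the diffusion equation.
{\em J. Funct. Anal.} {\bf 22}, 366-389.

\item
Burdett, K. (1996). Truncated means and variances.
{\em Economics Letters} {\bf 52}, 263-267.

\item
Caffarelli, L.A. (2000). Monotonicity properties of optimal transportation and
the FKG and related inequalities. {\em Comm. Math. Phys.} {\bf 214}, 547-563.

\item
Chen, H. and Mandelbaum, A. (1991). Leontief systems, RBV's and RBM's. In
{\em Applied Stochastic Analysis}. Eds. M.H.A. Davis and R.J. Elliott.
New York: Gordon and Breach, 1-43.

\item
Chen, J. (2013). A partial order on uncertainty and information.
{\em J. Theoret. Probab.} {\bf 26}, 349-359. arXiv:1108.1505.

\item
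Cordero-Erausquin, D., Fradelizi, M., and Maurey, B. (2004). The (B) conjecture
for the Gaussian measure of dilates of symmetric convex sets and related
problems. {\em J. Funct. Anal.} {\bf 214}, 410-427.

\item
Coxeter, H.S.M. (1934). Discrete groups generated by reflections.
{\em Ann. of Math.} {\bf 35}, 588-621.

\item
Efron, B. (1965). Increasing properties of P\'olya frequency functions.
{\em Ann. Math. Statist.} {\bf 36}, 272-279.

\item
Ellis, R.S., Monroe, J.L., and Newman, C.M. (1976). The GHS and other
correlation inequalities for a class of even ferromagnets.
{\em Comm. Math. Phys.} {\bf 46}, 167-182.

\item
Fradelizi, M., Gavalakis, L., and Rapaport, M. (2026). Entropic analogues of
Gr\"unbaum's inequality. arXiv:2607.23269.

\item
Harg\'e, G. (2004). A convex/log-concave correlation inequality for Gaussian
measure and an application to abstract Wiener spaces.
{\em Probab. Theory Related Fields} {\bf 130}, 415-440.

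\item
Harrison, J.M. and Reiman, M.I. (1981). Reflected Brownian motion on an orthant.
{\em Ann. Probab.} {\bf 9}, 302-308.

\item
Kanter, M. and Proppe, H. (1977). Reduction of variance for Gaussian densities
via restriction to convex sets. {\em J. Multivariate Anal.} {\bf 7}, 74-81.

\item
Keller-Ressel, M., Mayerhofer, E., and Smirnov, A.G. (2010). On convexity of
solutions of ordinary differential equations.
{\em J. Math. Anal. Appl.} {\bf 368}, 247-253.

\item
Kim, Y.-H. and Milman, E. (2012). A generalization of Caffarelli's contraction
theorem via (reverse) heat flow. {\em Math. Ann.} {\bf 354}, 827-862.

\item
Mailhot, L. (1987). Ordre de dispersion et lois tronqu\'ees.
{\em C. R. Acad. Sci. Paris, S\'er. I Math.} {\bf 304}, 499-501.

\item
Melbourne, J. and Roberto, C. (2023). Transport-majorization to analytic and
geometric inequalities. {\em J. Funct. Anal.} {\bf 284}, 109717.

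\item
Moser, J. (1965). On the volume elements on a manifold.
{\em Trans. Amer. Math. Soc.} {\bf 120}, 286-294.

\item
Rademacher, L. (2012). On the monotonicity of the expected volume of a random
simplex. {\em Mathematika} {\bf 58}, 77-91.

\item
Rockafellar, R.T. (1970). {\em Convex Analysis}. Princeton: Princeton University
Press.

\item
Ruan, Y. (2027). A contraction criterion for monotone measure-preserving maps
via convex-order projection. arXiv:2612.51013.

\item
Sampford, M.R. (1953). Some inequalities on Mill's ratio and related functions.
{\em Ann. Math. Statist.} {\bf 24}, 130-132.

\item
Shangari, D. and Chen, J. (2012). Partial monotonicity of entropy measures.
{\em Statist. Probab. Lett.} {\bf 82}, 1935-1940.

\end{enumerate}

\end{document}
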